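\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{assum}{Assumption}

\newcommand{\bP}{\mathbb P}
\newcommand{\bQ}{\mathbb Q}
\newcommand{\bE}{\mathbb E}
\newcommand{\bR}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cV}{\mathcal V}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\bth}{\boldsymbol\theta}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\step}[2]{\medskip\noindent{\bf Step #1:} {\it #2}\par\noindent}

\title{An Isoperimetric Law for the Escape Time of\\
Small-Step Distributed Stochastic Approximation\\
on Transitive Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

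\begin{document}
\maketitle

\begin{abstract}
We study how long $N$ agents running a projected stochastic gradient
algorithm with random doubly stochastic gossip stay near a local minimum.
The constraint set is compact and convex, and the local objectives share
two wells. The noise is sub-Gaussian, independent across agents, and able
to push each agent towards the second well. The step size $\gamma$ is
below an explicit threshold, of order $N^{-3}$ for fixed link parameters.
With reliable links the mean escape time is $\exp(\Theta(N)/\gamma)$.
We prove that on every connected vertex-transitive network with
independently failing links it is $\exp(\Theta(\cI)/\gamma)$, where
$\cI=1+\sum_{s\le N/2}\min(1,h(s))$ and $h$ is the isoperimetric profile
of the network. For a fixed failure probability, $\cI$ has order $\log N$
on a ring and $N^{1-1/k}$ on a torus of dimension $k\ge2$, and it is
linear in $N$ exactly when the transitive graphs are expanders. The lower
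bound on the escape time needs no symmetry. Under pairwise gossip in which
all agents are equally active, the exponent is bounded in $N$. For steps
decaying like $n^{-\xi}$, $0<\xi<1$, the same orders govern the
probability of ending in the second well. For identical agents with a
scalar double well and Gaussian noise on a large ring, we obtain the exact
constant, and the well that prevails in the long run need not be the
deeper one.
\end{abstract}

\section{Introduction}

A Robbins-Monro iteration \cite{rm} applied to a nonconvex function can
err in two ways. It fluctuates around a local minimum, and it may leave
that minimum for another one. Averaging $N$ independent observations at
each iteration helps on both counts. With step size $\gamma$, the variance
of the fluctuations has order $\gamma/N$, and the time needed to leave a
well is exponential in $N/\gamma$. See \cite{fw,aimm} for the theory of
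such transitions, and \cite{borkar} for the probability of remaining in a
well when the steps decrease.

In a distributed algorithm the $N$ observations belong to $N$ agents, who
alternate local gradient steps with averaging between neighbors
\cite{tba,boyd,nop}. Their goal is to solve
\begin{equation}\label{eq:pb}
\min_{\theta\in G}\ \sum_{i=1}^N f_i(\theta),
\end{equation}
where only agent $i$ has noisy access to $\nabla f_i$. Bianchi and
Jakubowicz \cite{bj,bj2} showed that the projected algorithm with random
gossip converges to Kuhn-Tucker points without convexity. In the
unconstrained case, \cite{bj} also gives a central limit theorem whose
covariance is the same on every connected graph; see also \cite{bfh}. This
independence from the network, and the related linear speedup in $N$, are
now central themes of the subject \cite{lian,pop}. Finer analyses of the
role of the graph appear in \cite{vhj,vmd}.

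The central limit theorem is conditional on convergence to a given
minimum, so it concerns only the first kind of error. Here we ask whether
a network also holds on to a minimum as firmly as a central processor
would. Call $\gamma\log\bE\tau$ the \emph{escape exponent}, where $\tau$
is the time at which the average of the agents leaves the well.

The answer depends on the geometry of the network at all scales. For a set
$A$ of agents, let $e^{-\cut(A)}$ be the probability that, during one
iteration, $A$ exchanges nothing with its complement. Put
\begin{equation}\label{eq:I}
h(s):=\min_{1\le|A|\le s}\frac{\cut(A)}{|A|},\qquad
\cI:=1+\sum_{s=1}^{\lfloor N/2\rfloor}\min\big(1,h(s)\big).
\end{equation}
We assume that $G$ is compact and convex, that the gossip matrices are
i.i.d.\ and doubly stochastic, and that the $f_i$ share two wells. The
observations are sub-Gaussian, independent across agents, and point towards
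the second well with probability bounded below. The step size is below an
explicit threshold, of order $N^{-3}$ for fixed link parameters. Under
these conditions, made precise in Assumptions
\ref{a:net}--\ref{a:well}, we prove the following.

\begin{itemize}
\item On any network, the escape exponent is at least of order $\cI$
(Theorems \ref{th:stay} and \ref{th:both}).
\item On any vertex-transitive network with independent links, it is
exactly of order $\cI$ (Theorem \ref{th:law}). This is the main result.
If links fail with a fixed probability, however small, the order is
$\log N$ on a ring and $N^{1-1/k}$ on a torus of dimension $k\geq2$.
Among transitive graphs, expanders and only expanders retain the
centralized order $N$ (Corollary \ref{co:top}).
\item For the pairwise gossip model considered in \cite{bj}, with equally
active agents, the exponent is bounded in $N$, even on the complete graph
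(Corollary \ref{co:pair}).
\item For identical agents with a scalar double well and Gaussian noise on
a ring, we find the constant in front of $\log N$. It does not depend on
the noise level, and it can favor the shallower well
(Theorem \ref{th:ring}).
\end{itemize}

The mechanism is easy to describe. Suppose that $s$ agents have reached
the second well. They average with a few neighbors, whom they outnumber,
and the enlarged group is then cut off for about $1/\gamma$ iterations,
during which its own gradients carry it back to the bottom of that well.
The group thus grows by a constant factor at an exponential price of order
$s\,h(s)/\gamma$. Noise could do the same at a price of order $s/\gamma$.
Adding the smaller price over geometrically increasing sizes gives $\cI$.
The proofs show that no scenario is cheaper by more than a constant
factor, and that on a transitive graph the best sets of different sizes,
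which need not be nested, can be joined into one scenario.

The closest earlier results concern linear recursions on random networks.
Bajovi\'c, Xavier, Moura and Sinopoli \cite{bxms} identified the large
deviation rate of consensus with a minimum cut. Its effect on detection
exponents is studied in \cite{bjmxs}. Bajovi\'c \cite{baj} bounded the
rate function of each node by isolating a set of nodes for a long time. We
borrow this idea of paying for a silent cut. Its repetition across scales
relies on a second well and has no counterpart in those linear models.
Nucleation and isoperimetry are classical in the metastability of spin
systems \cite{ov} and network games \cite{ms}, where the exponent is the
height of an energy barrier rather than a sum over scales. Sums of a
conductance profile appear, for a different purpose, in bounds on mixing
times \cite{lk}. We know of no earlier determination of the dependence on
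$N$ of the escape exponent under random gossip.

Section \ref{sec:model} sets up the algorithm. Section \ref{sec:any} gives
bounds for arbitrary networks, and Section \ref{sec:trans} shows that they
match on transitive ones. Section \ref{sec:appli} treats two wireless
models that need not be transitive.

\section{The Distributed Algorithm}\label{sec:model}

\subsection{Description of the Iterations}

Let $\cV=\{1,\dots,N\}$ with $N\ge2$. Let $G\subset\bR^d$ be compact and
convex, with diameter $D$ and Euclidean projection $P_G$. Agent $i$ holds
$\theta_{n,i}\in G$ and updates it in two stages:
\begin{align}
&\texttt{[Local step]}&
\tilde\theta_{n,i}&=P_G[\theta_{n-1,i}+\gamma_nY_{n,i}],\label{eq:local}\\
&\texttt{[Gossip step]}&
\theta_{n,i}&=\sum_{j}w_n(i,j)\,\tilde\theta_{n,j}.\label{eq:gossip}
\end{align}
The steps $\gamma_n>0$ and the initial state are deterministic. We write
$W_n=[w_n(i,j)]$, we let $\bth_n$ and $\tilde\bth_n$ be the stacked
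vectors, and we set $\la\bth_n\ra=N^{-1}\sum_i\theta_{n,i}$. The
$\sigma$-field generated by the first $n$ iterations is $\cF_n$.

\subsection{Network and Observation Models}

A pair $\{i,j\}$ is \emph{active} at time $n$ if $w_n(i,j)+w_n(j,i)>0$.
Let $\cG$ be the graph of pairs that are active with positive probability.
For $A\subset\cV$, let $\partial A$ be the set of edges with exactly one
end in $A$. We say that $W_n$ \emph{isolates} $A$ if no edge of
$\partial A$ is active, so that
\[
\cut(A):=-\log\bP(W_1\text{ isolates }A)\in[0,\infty].
\]

\begin{assum}\label{a:net}
There are $\kappa,p\in(0,1]$ such that:\\
a) The matrices $W_n$ are i.i.d.\ and doubly stochastic. Their diagonal
entries, and all their nonzero entries, are at least $\kappa$.\\
b) The graph $\cG$ is connected.\\
c) For every $A$ with $\cut(A)<\infty$, including $A=\emptyset$,
conditionally on $W_1$ isolating $A$, each edge outside $\partial A$ is
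active with probability at least $p$.
\end{assum}

Two standard models satisfy {\bf A\ref{a:net}}c) with $p=\min_ep_e$. With
\emph{independent links}, each edge $e$ is active with probability $p_e$,
independently of the others. One may take $W_n=I-\kappa L_n$, where $L_n$
is the Laplacian of the active edges and $1/\kappa$ is at least one plus
the maximal degree. In this model
\begin{equation}\label{eq:indep}
\cut(A)=\sum_{e\in\partial A}\omega_e,\qquad\omega_e=-\log(1-p_e).
\end{equation}
In \emph{pairwise gossip} \cite{boyd}, a single edge is drawn according to
probabilities $(p_e)$ and its two ends average their values. Then
$\cut(A)=-\log(1-\sum_{e\in\partial A}p_e)$.

\begin{assum}\label{a:obs}
The $f_i$ are continuously differentiable, and there are probability
kernels $(\mu_{i,z})_{z\in G}$ on $\bR^d$ and a constant $B$ such that:\\
a) Given $\cF_{n-1}$, the variables $W_n,Y_{n,1},\dots,Y_{n,N}$ are
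independent, $W_n$ has the law of $W_1$, and $Y_{n,i}$ has law
$\mu_{i,\theta_{n-1,i}}$.\\
b) $\int y\,\mu_{i,z}(dy)=-\nabla f_i(z)$ and
$\int e^{|y|^2/B^2}\mu_{i,z}(dy)\le2$.
\end{assum}

In particular $\int|y|^2\mu_{i,z}(dy)\le B^2$ and $|\nabla f_i|\le B$ on
$G$. Step sizes will be compared with
\[
\gamma_*:=\kappa^2p/N^3 .
\]

\section{Arbitrary Networks}\label{sec:any}

\subsection{Framework and Assumptions}

\begin{assum}\label{a:well}
There are $a,b\in G$ and $r,\lambda,\eta>0$ such that, for all $i$ and all
$z\in G$:\\
a) $\nabla f_i(z)^T(z-a)\ge\lambda$ if $r\le|z-a|\le4r$.\\
b) $|a-b|>8r$, and $\nabla f_i(z)^T(z-b)\ge\lambda$ if $r\le|z-b|\le4r$.\\
c) $\mu_{i,z}\{y:\ y^T(b-z)\ge\lambda\}\ge\eta$ if $|z-b|\ge r$.
\end{assum}

Conditions a) and b) give \eqref{eq:pb} a local solution within distance
$r$ of each of $a$ and $b$. They hold when the $f_i$ are close enough in
$C^1$ to a common $C^2$ function that has local minima on $G$ at $a$ and
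$b$, with positive definite Hessians. The objective may have any number of
other critical points. Condition c) holds, for example, with nondegenerate
additive Gaussian noise.

We call $D,B,r,\lambda,\eta$ the \emph{problem constants}. Unless stated
otherwise, $c$ and $C$ denote positive numbers that depend only on them.
They do not depend on $N$, on the network or on the steps. The
\emph{escape time} is
\[
\tau:=\inf\{n:\ |\la\bth_n\ra-a|>3r\}.
\]

The upper bound on $\tau$ involves a combinatorial game. Put
$\eps:=r/(2D)<1/16$. For $H,H'\subset\cV$, we write $H\to H'$, and speak
of a \emph{move}, when both of the following hold:
\begin{itemize}
\item in each connected component of $H'$, the proportion of agents
outside $H$ is at most $2\eps$;
\item in each connected component of $\cV\setminus H'$, the proportion of
agents in $H$ is at most $2\eps$.
\end{itemize}
Components are taken in the subgraphs induced by $\cG$. For instance,
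\begin{equation}\label{eq:nested}
H\subset H',\quad H'\text{ connected},\quad|H'|\le(1+2\eps)|H|
\qquad\Longrightarrow\qquad H\to H'.
\end{equation}
An \emph{invasion} is a sequence $H_0\to H_1\to\dots\to H_J=\cV$ with
$H_0\ne\emptyset$ and $0\le J\le\eps^{-4}\log N$. Define
\[
\cJ:=\min_{\text{invasions}}\Big(|H_0|+\sum_{j=0}^J\cut(H_j)\Big).
\]
The choice $H_0=\cV$ shows that $1\le\cJ\le N$.

\subsection{Bounds on the Escape Time}

\begin{theo}\label{th:stay}
Assume {\bf A\ref{a:net}}, {\bf A\ref{a:obs}} and {\bf A\ref{a:well}}a).
Let all agents start within $2r$ of $a$, and let $(\gamma_n)$ be
nonincreasing with $\gamma_1\le c\gamma_*$. Then, for all $n$,
\[
\bP(\tau\le n)\le3\sum_{k=1}^ne^{-c\,\cI/\gamma_k}.
\]
\end{theo}

\begin{theo}\label{th:both}
Assume {\bf A\ref{a:net}--\ref{a:well}} and let all agents start within
$2r$ of $a$.\\
i) If $\gamma_n=\gamma\le c\gamma_*$ for all $n$, then
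\[
c\,\cI\le\gamma\log\bE\tau\le C\cJ .
\]
ii) Let $\gamma_n=(n_0+n)^{-\xi}$ with $0<\xi<1$ and
$\gamma_1\le c\gamma_*$, where $c$ and $C$ now also depend on $\xi$. Let
$E_b$ be the event that $|\la\bth_n\ra-b|\le3r$ for all large $n$. Then
\[
e^{-C\cJ/\gamma_1}\le\bP(E_b)\le\bP(\tau<\infty)\le e^{-c\,\cI/\gamma_1}.
\]
\end{theo}

If the links never fail, then $\cut(A)=\infty$ for every proper nonempty
$A$. Hence $\cI\ge N/2$, and the exponent has the centralized order $N$ on
every connected graph. Any loss is therefore caused by the randomness of
the links.

\subsection{Proof of Theorem \ref{th:stay}}

Let $t(z):=(|z-a|-2r)^+$. Let $\chi(t):=t^2/(2r)$ for $0\le t\le r$ and
$\chi(t):=t-r/2$ for $t\ge r$. Define
\[
\psi:=\chi\circ t,\qquad m(x):=\sum_{i}\psi(x_i)\quad\text{for }x\in G^N.
\]
The function $\psi$ is the Moreau envelope of the distance to a ball. It
is convex, $\nabla\psi$ is $1/r$-Lipschitz, $|\nabla\psi|=\min(t/r,1)$,
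and $\psi\le t\le D$ on $G$. Let $\Lambda$ be the smallest nonnegative
number such that
\[
-\nabla\psi(z)^T\nabla f_i(z)\le\Lambda\psi(z)\qquad
\text{for all }i\text{ and all }z\in G.
\]
By {\bf A\ref{a:well}}a), the left side is nonpositive when $t(z)\le r$.
Thus $\Lambda\le2B/r$.

The next lemma keeps track of sharp constants, which will be needed for
the ring.

\begin{lemma}[Confinement]\label{le:conf}
Assume {\bf A\ref{a:net}}, {\bf A\ref{a:obs}} and {\bf A\ref{a:well}}a),
and fix $\beta\in(0,1)$. There are $\phi_0,c_0>0$, depending only on
$\beta$ and the problem constants, with the following property. Let
$m_*>r/16$, and let $\phi:[0,m_*)\to(0,\phi_0]$ be nonincreasing and
satisfy
\begin{equation}\label{eq:crit}
(\Lambda+\beta)\,\phi(u)\min(u,D|A|)\le(1-\beta)\cut(A)
\quad\text{whenever }u<m_*\text{ and }1\le|A|\le8u/r .
\end{equation}
Suppose that $m(\bth_0)=0$, that $(\gamma_n)$ is nonincreasing, and that
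$\gamma_1\le c_0\kappa N^{-2}\min(1/N,\inf\phi)$. Then
\[
\bP\Big(\max_{1\le k\le n}m(\tilde\bth_k)\ge m_*\Big)
\le3\sum_{k=1}^n\exp\Big(-\frac1{\gamma_k}\int_{r/16}^{m_*}\phi(u)\,du\Big).
\]
\end{lemma}

\begin{proof}
We take $\phi_0\le1$ and $c_0$ as small as the argument requires.

\step1{Effect of the local step.}
Projection onto $G$ does not increase the distance to $a$. Hence
\[
\psi(P_G[z+\gamma y])\le\psi(z+\gamma y)
\le\psi(z)+\gamma\nabla\psi(z)^Ty+\gamma^2|y|^2/(2r).
\]
By {\bf A\ref{a:obs}}b) and a Taylor expansion,
$\log\int e^{v^Ty}\mu_{i,z}(dy)\le-v^T\nabla f_i(z)+C|v|^2$ for
$|v|\le2$. By Jensen's inequality,
$\log\int e^{s|y|^2}\mu_{i,z}(dy)\le sB^2$ for $0\le s\le B^{-2}$. The
Cauchy-Schwarz inequality then gives a constant $C_1$ such that, for
$0<\varphi\le\phi_0$ and $\gamma\le\gamma_1$,
\begin{equation}\label{eq:mgf}
\log\int\exp\Big(\frac\varphi\gamma
\big[\psi(P_G[z+\gamma y])-\psi(z)\big]\Big)\mu_{i,z}(dy)
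\le\varphi\,\big(\ell_i(z)+C_1\gamma\big),
\end{equation}
where $\ell_i:=-\nabla\psi^T\nabla f_i+C_1\phi_0|\nabla\psi|^2$. When
$t(z)\le r$, {\bf A\ref{a:well}}a) yields
$-\nabla\psi^T\nabla f_i\le-\lambda t/(3r^2)$. So, for $\phi_0$ small and
$\lambda_1:=\lambda/(6r^2)$,
\begin{equation}\label{eq:ell}
\ell_i\le-\lambda_1\psi\ \text{ on }\{t\le r\},\qquad
\ell_i\le\Lambda\psi+\beta r/16\le C\ \text{ on }G.
\end{equation}

\step2{Effect of the gossip step.}
Fix $x\in G^N$ and write $t_i=t(x_i)$. By the pigeonhole principle,
$[r/2,r]$ contains an open interval of length $\delta=r/(4N)$ that contains
no $t_i$. Let $A$ be the set of agents whose $t_i$ lies above this gap,
and put $m_A=\sum_{i\in A}\psi(x_i)$. Then $t_i\le r$ outside $A$, and
\begin{equation}\label{eq:mA}
r|A|/8\le m_A\le\min\big(m(x),D|A|\big).
\end{equation}
Let $W$ be a gossip matrix, $x'_i=\sum_jw(i,j)x_j$ and
$\bar t_i=\sum_jw(i,j)t_j$. Convexity gives $t(x'_i)\le\bar t_i$. Since $W$
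is doubly stochastic,
\[
m(x)-m(x')\ge\sum_{i,j}w(i,j)
\big[\chi(t_j)-\chi(\bar t_i)-\chi'(\bar t_i)(t_j-\bar t_i)\big],
\]
and every bracket is nonnegative.

Suppose that $W$ does not isolate $A$. Then some row $i$ gives weight at
least $\kappa$ to an agent on each side of the gap. For one of these two
agents, say $j$, the segment between $t_j$ and $\bar t_i$ covers half of
the gap, where $\chi''=1/r$. The corresponding bracket is at least
$\delta^2/(8r)$. Therefore
\begin{equation}\label{eq:drop}
m(x)-m(x')\ge\frac{\kappa r}{128N^2}.
\end{equation}
If instead $W$ isolates $A$, then $t(x'_i)\le r$ outside $A$, and
$\sum_{i\in A}\psi(x'_i)\le m_A$.

\step3{A gossip step followed by a local step.}
Set $\tilde\bth_0=\bth_0$, $W_0=I$ and $m_k=m(\tilde\bth_k)$. Condition on
the past up to $\tilde\bth_{k-1}=x$, excluding $W_{k-1}$. Suppose that
$u:=m(x)<m_*$. Write $\gamma=\gamma_k$ and $x'=\bth_{k-1}$. By
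\eqref{eq:mgf}, the conditional expectation $\Xi$ of
$\exp(\phi(u)(m_k-u)/\gamma)$ satisfies
\[
\Xi\le\bE\,e^{\phi(u)Z},\qquad
Z:=\frac{m(x')-u}{\gamma}+\sum_i\ell_i(x'_i)+C_1N\gamma,
\]
where the expectation is over $W_{k-1}$. We claim that
\begin{equation}\label{eq:Xi}
\Xi\le3,\qquad\text{and}\qquad\Xi\le1\ \text{ if }u\ge r/16.
\end{equation}

Suppose first that $A=\emptyset$, which includes the case $k=1$. From
\eqref{eq:ell}, $m(x')\le u$ and $1/\gamma\ge\lambda_1$, we get
$Z\le-\lambda_1u+C_1N\gamma$. This gives \eqref{eq:Xi}.

Suppose now that $A\ne\emptyset$, and let $q=e^{-\cut(A)}$. If $W_{k-1}$
isolates $A$, then \eqref{eq:ell}, \eqref{eq:mA} and
$C_1N\gamma\le\beta r/16$ give $Z\le(\Lambda+\beta)m_A$. By
\eqref{eq:crit}, $\phi(u)Z\le(1-\beta)\cut(A)$. If $W_{k-1}$ does not
isolate $A$, then \eqref{eq:drop} gives
$Z\le-\kappa r/(128N^2\gamma)+CN$, and the bound on $\gamma_1$ ensures that
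$\phi(u)Z\le\log\beta$. Hence
\[
\Xi\le q^\beta+\beta(1-q)\le1
\]
by Bernoulli's inequality. This proves \eqref{eq:Xi}.

\step4{Excursions.}
The function $\Phi(u)=\int_0^{\min(u,m_*)}\phi$ is concave, so
$\Phi(m_k)-\Phi(u)\le\phi(u)(m_k-u)$. Fix $j\ge1$. On the event
$\{m_{j-1}<r/16\}$, the conditional mean of $e^{\Phi(m_j)/\gamma_j}$ is at
most $3e^{\Phi(r/16)/\gamma_j}$. Apply \eqref{eq:Xi} and Jensen's
inequality with the power $\gamma_k/\gamma_j\le1$. It follows that
$(e^{\Phi(m_k)/\gamma_j})_{k\ge j}$, stopped when $m_k$ first lies outside
$[r/16,m_*)$, is a supermartingale. The probability that $m_{j-1}<r/16$
and that this process stops in $[m_*,\infty)$ is thus at most
$3\exp(-[\Phi(m_*)-\Phi(r/16)]/\gamma_j)$. If $m_k$ reaches $m_*$ by time
$n$, this event occurs for some $j\le n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:stay}]
Take $\beta=1/2$ and $m_*=(\lfloor N/2\rfloor+1)r/8$. With the convention
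$h(0)=\infty$, put
\[
\phi(u)=c_1\min\big(1,h(\lfloor8u/r\rfloor)\big).
\]
Every set in \eqref{eq:crit} has $\cut(A)\ge|A|\,h(\lfloor8u/r\rfloor)$,
so \eqref{eq:crit} holds for a small constant $c_1\le\phi_0$. Every proper
nonempty set has $\cut(A)\ge p$, so $\inf\phi\ge c_1p/N$, and the
condition on $\gamma_1$ is met. Moreover
$\int_{r/16}^{m_*}\phi\ge c_1r\,\cI/16$. Finally, gossip preserves the
average, so convexity gives
$m(\tilde\bth_\tau)\ge N\psi(\la\bth_\tau\ra)\ge Nr/2\ge m_*$.
Lemma \ref{le:conf} concludes.
\end{proof}

Suppose that the inequality of {\bf A\ref{a:well}}a) holds at every
$z\in G$ with $|z-a|\ge r$, as it does for a common strongly convex
objective minimized at $a$. Then the first bound in \eqref{eq:ell} holds
on all of $G$, with a smaller $\lambda_1$. The argument given for
$A=\emptyset$ applies to every state, with a constant $\phi$, and
Theorem \ref{th:stay} holds with $N$ in place of $\cI$. The losses found
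below therefore require nonconvexity.

\subsection{Proof of Theorem \ref{th:both}}

We first show that an isolated connected group behaves like a single
agent. The lemma allows general observations, because it will be applied
under conditioned laws.

\begin{lemma}[Relaxation]\label{le:relax}
Let $K\subset\cV$ be connected. Let its agents run
\eqref{eq:local}--\eqref{eq:gossip} with matrices indexed by $K$ that
satisfy {\bf A\ref{a:net}}a), are independent of the past and of the
current observations, and activate each edge inside $K$ with probability
at least $p$. Let $o\in G$, $0<\delta<R_1<R_2$ and $\lambda',B',T>0$.
Suppose that $\bE[|Y_{k,i}|^2\,|\,\cF_{k-1}]\le B'^2$, and that
\[
\bE\big[Y_{k,i}^T(\theta_{k-1,i}-o)\,\big|\,\cF_{k-1}\big]\le-\lambda'
\quad\text{whenever}\quad
R_1-\delta\le|\theta_{k-1,i}-o|\le R_2+\delta .
\]
Suppose also that the initial average over $K$ is within $R_2$ of $o$, that
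$\gamma_k\le\gamma\le\gamma_*$, and that
\[
\frac{R_2^2-R_1^2}{2\lambda'}\le\sum_{k=1}^n\gamma_k\le T .
\]
Then, with probability at least $1-C'\gamma/(N\gamma_*)$, all agents of
$K$ are within $R_1+\delta$ of $o$ at time $n$. Here $C'$ depends only on
$D,\delta,R_1,R_2,\lambda',B',T$.
\end{lemma}

\begin{proof}
Write $\av$ for the average over $i\in K$. Put $z_k=\av\theta_{k,i}$,
$\Delta_k^2=\av|\theta_{k,i}-z_k|^2$ and $g=N\gamma_*=\kappa^2p/N^2$. By
enlarging $C'$, we may assume that $2B'D\gamma\le\delta^2/2$.

\step1{Agreement.}
A gossip step applied to $x$ preserves the average and decreases
$\sum_i|x_i|^2$ by
\[
\frac12\sum_{i,j,l}w(i,j)w(i,l)|x_j-x_l|^2
\ge\kappa^2\sum_{\{i,j\}\text{ active}}|x_i-x_j|^2 .
\]
Since $K$ is connected, $\sum_i|x_i-\av x|^2$ is at most $N^2$ times the
sum of $|x_i-x_j|^2$ over the edges inside $K$. Minkowski's inequality
gives $\|\Delta_k\|_2\le\sqrt{1-g}\,(\|\Delta_{k-1}\|_2+\gamma B')$, and
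hence
\begin{equation}\label{eq:agree}
\|\Delta_k\|_2\le De^{-gk/2}+2B'\gamma/g .
\end{equation}
As $n\gamma$ is bounded below, $\|\Delta_n\|_2\le C'\gamma/g$. So the
probability that some agent is farther than $\delta/2$ from $z_n$ is at
most $C'N(\gamma/g)^2\le C'\gamma/g$.

\step2{Motion of the average.}
Write $\tilde\theta_{k,i}=\theta_{k-1,i}+\gamma_k(Y_{k,i}-\nu_{k,i})$. By
the properties of the projection, $|\nu_{k,i}|$ and $|Y_{k,i}-\nu_{k,i}|$
are at most $|Y_{k,i}|$, and $\nu_{k,i}^T(o-\tilde\theta_{k,i})\le0$.
Expanding $u_k:=|z_k-o|^2$ gives $u_k-u_{k-1}\le2\gamma_kX_k+e_k$, where
\[
X_k=\av Y_{k,i}^T(\theta_{k-1,i}-o),\qquad
e_k=4\gamma_k\av\big(|Y_{k,i}|\,|\theta_{k-1,i}-z_{k-1}|\big)
+3\gamma_k^2\av|Y_{k,i}|^2 .
\]
The conditional mean $\bar X_k$ of $X_k$ is always at most $B'D$. If
\begin{equation}\label{eq:zone}
R_1-\delta/2\le|z_{k-1}-o|\le R_2+\delta/2,
\end{equation}
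then the drift hypothesis applies to all agents except a proportion at
most $2\Delta_{k-1}/\delta$. In that case
$\bar X_k\le-\lambda'+C_2\Delta_{k-1}$, with
$C_2=2(\lambda'+B'D)/\delta$. Define
\[
M_k=\sum_{j\le k}2\gamma_j(X_j-\bar X_j)
+\sum_{j\le k}\big(e_j+2C_2\gamma_j\Delta_{j-1}\big).
\]
The first sum is a martingale with variance at most $C'\gamma$. The second
is nondecreasing, with mean at most $C'\gamma/g$ by \eqref{eq:agree}. The
inequalities of Doob and Markov show that
$\max_{k\le n}|M_k|\le\delta^2/2$ outside an event of probability
$C'\gamma/g$.

\step3{Conclusion.}
Assume this bound on $M$, and put $v_k=u_k-M_k$. If
$R_1^2\le v_{k-1}\le R_2^2+\delta^2/2$, then \eqref{eq:zone} holds, so
$v_k\le v_{k-1}-2\lambda'\gamma_k$. If $v_{k-1}<R_1^2$, then
$v_k\le R_1^2+\delta^2/2$. By induction,
\[
v_k\le\max\Big(R_2^2-2\lambda'\sum_{j\le k}\gamma_j,\ R_1^2+\delta^2/2\Big).
\]
Thus $u_n\le R_1^2+\delta^2\le(R_1+\delta/2)^2$. Together with Step 1, this
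proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:both}]
A state has \emph{type $H$} if the agents of $H$ are within $2r$ of $b$
and the others are within $2r$ of $a$. Put $\gamma=\gamma_1$. A
\emph{round} consists of $n_1=\lceil D^2/(\lambda\gamma)\rceil$
iterations. Fix an optimal invasion $H_0\to\dots\to H_J$, and suppose for
now that the steps lie in $[\gamma/2,\gamma]$ during $J+2$ rounds. We use
Lemma \ref{le:relax} with $\lambda'=\lambda$, $\delta=r/2$, $R_1=3r/2$
and, unless stated otherwise, $R_2=3r$.

\step1{Realizing a move.}
Suppose that the state has type $H$ and that $H\to H'$. The average over
each component of $H'$ is within $2r+2\eps D=3r$ of $b$. Likewise, the
average over each component of $\cV\setminus H'$ is within $3r$ of $a$.
Let $\bQ$ be the law of a round in which every gossip matrix is
conditioned to isolate $H'$. Then $\bP\ge e^{-n_1\cut(H')}\bQ$. Under
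$\bQ$ the components do not communicate, and by {\bf A\ref{a:net}}c)
Lemma \ref{le:relax} applies to each of them. There are at most $N$
components. So the round ends in type $H'$ with $\bQ$-probability at least
$1-C\gamma/\gamma_*\ge1/2$.

\step2{Creating the first group.}
Start from any state whose average is within $3r$ of $a$. By
Lemma \ref{le:relax} with $K=\cV$, one round leads to type $\emptyset$
with probability at least $1/2$. In the next round, condition each matrix
to isolate $H_0$. In addition, whenever an agent $i\in H_0$ is at a point
$z$ with $|z-b|\ge r$, replace $\mu_{i,z}$ by its conditional law given
the event in {\bf A\ref{a:well}}c). The resulting law satisfies
\[
\bP\ge\eta^{n_1|H_0|}e^{-n_1\cut(H_0)}\,\bQ,
\]
and its observations have second moments at most $B^2/\eta$. Apply
Lemma \ref{le:relax} to the components of $H_0$ with $o=b$ and $R_2=D$,
and to the other components with $o=a$. The round ends in type $H_0$ with
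$\bQ$-probability at least $1/2$.

\step3{The whole invasion.}
Since $J\le C\log N\le C\log(1/\gamma)$, the Markov property gives
\begin{equation}\label{eq:inv}
\bP\big(\text{type }\cV\text{ after }J+2\text{ rounds}\big)
\ge2^{-J-2}e^{-Cn_1\cJ}\ge e^{-C\cJ/\gamma}.
\end{equation}
This holds from every state whose average is within $3r$ of $a$.

\step4{Constant steps.}
As long as $\tau$ has not occurred, \eqref{eq:inv} applies to each new
block of $J+2$ rounds. Hence $\bE\tau\le(J+2)n_1e^{C\cJ/\gamma}$, and the
prefactor can be absorbed in the exponential. Conversely,
Theorem \ref{th:stay} gives $\bP(\tau\le e^{c\cI/\gamma}/6)\le1/2$, so
$\bE\tau\ge e^{c\cI/\gamma}/12$. This proves i).

\step5{Decreasing steps.}
For $\gamma$ small in terms of $\xi$ we have
$(J+2)n_1\le C\gamma^{-1}\log(1/\gamma)\le\gamma^{-1/\xi}=n_0+1$. The
steps therefore stay in $[\gamma/2,\gamma]$ long enough for
\eqref{eq:inv}. Also, for $\gamma$ small,
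\[
3\sum_{k\ge1}e^{-c\cI/\gamma_k}
\le3e^{-c\cI/(2\gamma)}\sum_{k\ge1}e^{-c/(2\gamma_k)}
\le\tfrac12e^{-c\cI/(2\gamma)}.
\]
By Theorem \ref{th:stay}, this bounds $\bP(\tau<\infty)$. The same theorem,
with $b$ in place of $a$, shows that $E_b$ has conditional probability at
least $1/2$ once the state has type $\cV$. This proves ii).
\end{proof}

\section{Transitive Networks}\label{sec:trans}

\subsection{Framework and Assumptions}

Given edge weights $\omega_e>0$, write
$\omega(\partial A)=\sum_{e\in\partial A}\omega_e$.

\begin{assum}\label{a:trans}
There are finite positive weights on the edges of $\cG$ and a number
$\alpha\ge1$ such that:\\
a) The weight-preserving automorphisms of $\cG$ act transitively on $\cV$.\\
b) $\omega(\partial A)\le\cut(A)\le\alpha\,\omega(\partial A)$ for all
$A\subset\cV$.
\end{assum}

By \eqref{eq:indep}, independent links whose probabilities $p_e\in(0,1)$
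are invariant under a transitive group satisfy this assumption with
$\alpha=1$. No bound on the degree is needed. The objectives $f_i$ and the
noise laws need not be symmetric.

\subsection{The Isoperimetric Law}

\begin{theo}\label{th:law}
Assume {\bf A\ref{a:net}--\ref{a:trans}}. Then $\cJ\le C\alpha\cI$.
Consequently, if all agents start within $2r$ of $a$ and the step is a
constant $\gamma\le c\gamma_*$, then
\[
c\,\cI\le\gamma\log\bE\tau\le C\alpha\,\cI .
\]
For the decreasing steps of Theorem \ref{th:both}ii), with constants that
also depend on $\xi$,
\[
c\,\cI\le-\gamma_1\log\bP(E_b)\le C\alpha\,\cI .
\]
\end{theo}

The objective and the noise enter only through the constants. As far as
the order of the escape exponent is concerned, the network is worth $\cI$
agents joined by reliable links.

\subsection{Proof of Theorem \ref{th:law}}

By Theorem \ref{th:both}, it suffices to build an invasion of cost at most
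$C\alpha\cI$. For real $s$, let $h_\omega(s)$ be the minimum of
$\omega(\partial A)/|A|$ over $1\le|A|\le s$, with $h_\omega=\infty$ on
$[0,1)$. This function is nonincreasing and $h_\omega\le h$. Hence
\begin{equation}\label{eq:int}
\int_0^{N/2}\min\big(1,h_\omega(s)\big)\,ds\le\cI .
\end{equation}

\step1{Filling the graph with translates of an optimal set.}
Fix $s\in[1/\eps,N]$ and a vertex $v$. We claim that there are connected
sets $T_1\subset T_2\subset\dots\subset T_l=\cV$ containing $v$ such that
\begin{equation}\label{eq:chain}
\omega(\partial T_j)\le h_\omega(\eps s)\,|T_j|,\qquad
\eps s\le|T_j\setminus T_{j-1}|\le2\eps s .
\end{equation}
Here $T_0=\emptyset$, and the last increment may be smaller than $\eps s$.

Let $A$ attain $h_\omega(\eps s)$. The boundary weight of $A$ is the sum of
those of its components, so we may take $A$ connected. Begin with an image
of $A$ under an automorphism, chosen to contain $v$. While the current set
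$T$ is not $\cV$, add to it an image $A'$ that contains a vertex outside
$T$ and adjacent to $T$. The set remains connected and gains between $1$
and $\eps s$ vertices. Cuts are submodular and $A'$ is optimal, so
\[
\omega(\partial(T\cup A'))
\le\omega(\partial T)+\omega(\partial A')-\omega(\partial(T\cap A'))
\le\omega(\partial T)+h_\omega(\eps s)\,|A'\setminus T| .
\]
This uncrossing of translates is familiar from the study of connectivity
in transitive graphs \cite{mader}. Induction gives the first part of
\eqref{eq:chain}, and passing to a subsequence gives the second.

\step2{Growing a group.}
Let $H\ne\cV$ be connected, with $s:=|H|\ge1/\eps$. Apply Step 1 with
$v\in H$. Let $T=T_j$ be the first set of the chain such that
$|T|\ge s/\eps^2$ or $T=\cV$. Then $j\le\eps^{-3}+1$ and
$|T|\le2s/\eps^2$. By \eqref{eq:nested},
\[
H\to H\cup T_1\to\dots\to H\cup T .
\]
Each of these sets has boundary weight at most
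$\omega(\partial H)+2\eps^{-2}s\,h_\omega(\eps s)$.

\step3{Erasing the old boundary.}
If Step 2 were simply repeated, the term $\omega(\partial H)$ would be
paid again at every later scale. One more move removes it. Suppose that
$T\ne\cV$. Let $H'$ be the union of $T$ and of those components of
$\cV\setminus T$ in which the proportion of agents of $H$ exceeds $\eps$.
Each component of $\cV\setminus T$ is adjacent to $T$ and to no other
component. So $H'$ is connected and $\partial H'\subset\partial T$.

The added components contain at most $s/\eps\le\eps|T|$ agents in all. The
components of $\cV\setminus H'$ are the remaining components of
$\cV\setminus T$, and in each of them $H\cup T$ occupies a proportion at
most $\eps$. Hence $H\cup T\to H'$, and
\begin{equation}\label{eq:clean}
|H'|\ge s/\eps^2,\qquad
\omega(\partial H')\le2\eps^{-2}s\,h_\omega(\eps s).
\end{equation}

\step4{Summing over scales.}
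Let $s_*$ be the least positive integer with $h_\omega(s_*)\le1$. It
exists because $h_\omega(N)=0$, and \eqref{eq:I} gives
$\cI\ge\min(s_*,N/2)$. If $s_*>\eps N$, then $\cJ\le N\le\cI/\eps$ and we
are done.

Otherwise apply Step 1 with $s=s_*/\eps$, and let $H_0$ be the first set
of the chain with at least $s$ elements. It is connected, and
\[
\omega(\partial H_0)\le|H_0|\le2s_*/\eps\le2\cI/\eps .
\]
Starting from $H_0$, repeat Steps 2 and 3 until $\cV$ is reached. Let
$s_0<s_1<\cdots$ be the sizes at which the repetitions begin. By
\eqref{eq:clean}, $s_{k+1}\ge s_k/\eps^2$. There are thus at most
$2\log N$ repetitions, each with at most $\eps^{-3}+2$ moves, so we obtain
an invasion. By {\bf A\ref{a:trans}}b) and \eqref{eq:clean}, its cost is
at most
\[
C\alpha\Big(|H_0|+\sum_ks_k\,h_\omega(\eps s_k)\Big).
\]
Since $\eps s_k\ge s_*$, we have $h_\omega(\eps s_k)\le1$, and therefore
\[
s_k\,h_\omega(\eps s_k)\le\frac2\eps
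\int_{\eps s_k/2}^{\eps s_k}\min\big(1,h_\omega(s)\big)\,ds .
\]
These intervals are disjoint and lie in $[0,N/2]$. Inequality
\eqref{eq:int} completes the proof. \qed

\subsection{Role of the Network Topology}

We write $X\asymp X'$ when the ratio is bounded above and below by
positive constants. We use one consequence of the edge-isoperimetric
inequality of Bollob\'as and Leader \cite{bl}: in the grid
$\{1,\dots,L\}^k$,
\begin{equation}\label{eq:bl}
|\partial A|\ge|A|^{1-1/k}\qquad\text{whenever }1\le|A|\le L^k/2 .
\end{equation}

\begin{coro}\label{co:top}
In the setting of Theorem \ref{th:both}i), let $\cG$ be vertex-transitive,
and let its edges be active independently with a fixed probability
$p\in(0,1)$. Constants may depend on $p$, and on $k$ in ii).\\
i) On a ring, $\gamma\log\bE\tau\asymp\log N$.\\
ii) On a torus $(\mathbb Z/L\mathbb Z)^k$ with $k\ge2$,
$\gamma\log\bE\tau\asymp N^{1-1/k}$.\\
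iii) Along a sequence of graphs with $N\to\infty$ and fixed problem
constants, $\gamma\log\bE\tau\asymp N$ if and only if the edge expansion
$\iota:=\min_{1\le|A|\le N/2}|\partial A|/|A|$ is bounded away from zero.
\end{coro}

\begin{proof}
Here $\cut(A)=\omega|\partial A|$ with $\omega=-\log(1-p)$. On a ring,
$h(s)=2\omega/s$. On a torus, \eqref{eq:bl} and the example of cubes give
$h(s)\asymp s^{-1/k}$ for $s\le N/2$. This proves i) and ii). The ``if''
part of iii) follows from $h(s)\ge\omega\iota$.

For the converse, suppose that $\cI\asymp N$. For any $\delta>0$,
$\cI\le1+\delta N+h(\delta N)N/2$. So there is a fixed
$\delta\in(0,1/2)$ such that, for large $N$,
\begin{equation}\label{eq:sse}
|\partial S|\ge\delta|S|\qquad\text{whenever }|S|\le\delta N .
\end{equation}
Let $A$ attain $\iota$, and put $\rho=\delta^2/12$. We may assume that
$\iota\le\rho$, which forces $|A|>\delta N$.

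Let $\mathsf d(u,v)$ be the probability that the image of $A$ under a
uniformly random automorphism contains exactly one of $u$ and $v$. This is
an invariant pseudometric. Its sum over the neighbors $v$ of $u$ equals
$2|\partial A|/N\le\iota$, so every edge has length at most $\rho$. Its
mean over all $v$ equals $2(|A|/N)(1-|A|/N)\ge\delta$. Since $\cG$ is
connected, $\mathsf d(u,\cdot)$ takes a value in each interval
$[3j\rho,(3j+1)\rho]$ with $0\le3j\rho\le\delta$. There are thus at least
$4/\delta$ disjoint open balls of radius $\rho$. By invariance, every such
ball has at most $\delta N/4$ vertices.

Choose $l$, depending only on $\delta$, with $(1-\rho)^l\le\delta/4$.
Partition $\cV$ according to membership in $l$ independent random images
of $A$. The class of a given vertex has mean size at most $\delta N/2$, so
it has size at most $\delta N$ with probability at least $1/2$. For some
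outcome, therefore, classes of size at most $\delta N$ cover half of
$\cV$. By \eqref{eq:sse}, their boundaries have total size at least
$\delta N/2$. This total is also at most $2l|\partial A|\le l\iota N$.
Hence $\iota\ge\delta/(2l)$.
\end{proof}

\subsection{The Exact Exponent on a Ring}

In this subsection $G$ is an interval and all agents have the same $C^1$
objective $f$. We assume that $f$ is a double well: there are points
$a<\zeta<b$ of $G$ such that
\[
f'(z)(z-a)(z-\zeta)(z-b)>0\qquad\text{for }z\in G\setminus\{a,\zeta,b\}.
\]
The observations are $-f'(\theta_{n-1,i})$ plus independent centered
Gaussian variables of a fixed positive variance. The network is a ring
satisfying {\bf A\ref{a:net}}, with independent links of probability
$p\in(0,1)$. Both $p$ and $\kappa$ are fixed. Put $\omega=-\log(1-p)$ and
\[
\Lambda_a:=\max_{\zeta\le z\le b}\frac{|f'(z)|}{z-a},\qquad
\Lambda_b:=\max_{a\le z\le\zeta}\frac{|f'(z)|}{b-z}.
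\]
Fix $\rho\in(0,b-\zeta)$, and let $\tau_b$ be the first time at which all
agents are within $\rho$ of $b$.

\begin{theo}\label{th:ring}
In this setting, let $N\to\infty$ with a constant step $\gamma=\gamma(N)$
such that $\gamma N^3\to0$.\\
i) If all agents start at $a$, then
\[
\frac{\gamma\log\bE\tau_b}{\log N}\longrightarrow\frac{2\omega}{\Lambda_a}.
\]
ii) If $\Lambda_a>\Lambda_b$, then under any choice of invariant laws for
$(\bth_n)$, the average of the agents tends to $b$ in probability. If
$\Lambda_a<\Lambda_b$, it tends to $a$.
\end{theo}

The criterion in ii) involves neither the noise level nor the reliability
of the links, and it is not a comparison of $f(a)$ with $f(b)$. Indeed,
adding a tall thin bump to $|f'|$ inside $(\zeta,b)$ makes $\Lambda_a$ as
large as desired. It leaves $\Lambda_b$ unchanged and changes $f(b)-f(a)$
as little as desired. So identical agents can settle in the shallower
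well.

\begin{proof}
We sharpen both halves of Theorem \ref{th:both}.

\step1{Lower bound.}
For each $r<(\zeta-a)/4$, condition {\bf A\ref{a:well}}a) holds with some
$\lambda>0$. The product $-\psi'f'$ is nonpositive outside $[\zeta,b]$, and
$\psi(z)=z-a-5r/2$ on that interval. So the constant $\Lambda$ of
Lemma \ref{le:conf} tends to $\Lambda_a$ as $r\to0$. Take $m_*=Nr/8$ and
\[
\phi(u)=\min\Big(\phi_0,\ \frac{2\omega(1-\beta)}{(\Lambda+\beta)u}\Big).
\]
The sets in \eqref{eq:crit} are proper and nonempty, so they have
$\cut(A)\ge2\omega$, and \eqref{eq:crit} holds. Since $\inf\phi$ has order
$1/N$, the condition on the step holds for large $N$. Moreover
\[
\int_{r/16}^{m_*}\phi=\frac{2\omega(1-\beta)}{\Lambda+\beta}\log N+O(1).
\]
Let $E<2\omega/\Lambda_a$ and choose $r$ and $\beta$ small. For large $N$,
from any state in which all agents are within $2r$ of $a$, we obtain
\begin{equation}\label{eq:ringlow}
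\bP(\tau\le n)\le3nN^{-E/\gamma}.
\end{equation}
As $\tau_b\ge\tau$, the lower bound in i) follows.

\step2{A one-sided form of Lemma \ref{le:relax}.}
Let $o=\max G$. Let $y_0\le y_1<o$ be points of $G$ with $f'<0$ on
$[y_0,y_1]$, and fix
\begin{equation}\label{eq:time}
T>\frac{o-y_0}{o-y_1}\cdot\frac{y_1-y_0}{\min_{[y_0,y_1]}|f'|}.
\end{equation}
Consider an isolated arc whose average is at least $y_0$. After
$\lceil T/\gamma\rceil$ iterations, all its agents are at least $y_1$ with
probability $1-o(1)$, uniformly in the arc and its state. To see this,
apply Lemma \ref{le:relax} with $R_2=o-y_0$, $R_1=o-y_1-\delta$ and
$\delta$ small.

\step3{Upper bound.}
Fix $\Lambda'\in(0,\Lambda_a)$ and $z\in(\zeta,b)$ with
$|f'(z)|>\Lambda'(z-a)$. Let $\sigma>0$ be small. Call a state
\emph{$k$-good} if the agents of some arc of length $k$ are at least $z$
and all other agents are at least $a-\sigma$. The second requirement is
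void if $a-\sigma\le\min G$.

Put $k_0=\lceil\sigma^{-2}\rceil$. From any state, isolate an arc of
length $k_0$ for $O(1/\gamma)$ iterations and condition its observations
to exceed $1$. Apply Lemma \ref{le:relax} with $o=\max G$ to this arc, and
Step 2 to the complementary arc. A $k_0$-good state is reached with
probability at least $e^{-O(1)/\gamma}$.

From a $k$-good state with $k\geq k_0$, extend the arc to length
$k'=\min(N,\lfloor(1+\sigma)k\rfloor)$. Its average is at least
$y_0=z-\sigma(z-a+\sigma)$. For $\sigma$ small, \eqref{eq:time} holds with
$y_1=z$ and $T=\sigma/\Lambda'$. Isolate the new arc for
$\lceil T/\gamma\rceil$ iterations. Apply Step 2 to it, and to its
complement with $y_0=y_1=a-\sigma$. The resulting state is $k'$-good with
probability at least $\frac12\exp(-2\omega\lceil T/\gamma\rceil)$.

At most $1+\log N/\log(1+\sigma-\sigma^2)$ such stages lead to an $N$-good
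state. Step 2 and its mirror image, applied to the whole ring, then bring
all agents within $\rho$ of $b$ in $O(1/\gamma)$ iterations, with
probability $1-o(1)$. The whole attempt lasts $O(\gamma^{-1}\log N)$
iterations and can be repeated from any state. Uniformly in the initial
state, therefore,
\begin{equation}\label{eq:ringup}
\limsup\frac{\gamma\log\bE\tau_b}{\log N}
\le\frac{2\omega}{\Lambda'}\cdot\frac{\sigma}{\log(1+\sigma-\sigma^2)}.
\end{equation}
Letting $\sigma\to0$ and $\Lambda'\to\Lambda_a$ proves i).

\step4{Invariant laws.}
Suppose that $\Lambda_a>\Lambda_b$. Choose
$2\omega/\Lambda_a<E'<E<2\omega/\Lambda_b$ and put
$n=\lceil N^{E'/\gamma}\rceil$. Take $r$ small and $\rho=2r$. By
\eqref{eq:ringup} and Markov's inequality, $\tau_b\le n$ with probability
tending to one, uniformly in the initial state. By the mirror image of
\eqref{eq:ringlow}, the average then stays within $3r$ of $b$ for $n$ more
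iterations, with probability tending to one. Thus
$\bP(|\la\bth_n\ra-b|\le3r)\to1$ uniformly in the initial state.
Integrating against an invariant law proves the first claim of ii), since
$r$ is arbitrarily small. The second follows by symmetry.
\end{proof}

\section{Application: Wireless Networks}\label{sec:appli}

We do not claim that $\cI$ and $\cJ$ are comparable on every graph. They
are comparable in the two models below, which need not be transitive.

\subsection{Asynchronous Pairwise Gossip}

\begin{coro}\label{co:pair}
In the setting of Theorem \ref{th:both}i), consider pairwise gossip on any
connected graph, with each agent belonging to the active pair with
probability $2/N$. Then $c\le\gamma\log\bE\tau\le C$, whatever the value
of $N$.
\end{coro}

\begin{proof}
Since $\cI\ge1$, it suffices to show that $\cJ\le C$. As $\cJ\le N$, we may
assume that $N\ge4\eps^{-2}$. Order the agents so that every initial
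segment is connected. Use the segments of sizes
\[
k_j=\min\Big(N,\Big\lceil\tfrac N2(1+\eps)^{j+1/2}\Big\rceil\Big),
\qquad j\in\mathbb Z,
\]
from the first one with $k_j\ge\eps^{-2}$ to the first one with $k_j=N$. By
\eqref{eq:nested}, they form an invasion whose first set has at most
$2\eps^{-2}$ agents. The active edge crosses the boundary of the segment
of size $k_j$ with probability at most $2\min(k_j,N-k_j)/N$. The sizes
skip a neighborhood of $N/2$, so this probability is at most $1-\eps/4$.
The segment therefore has $\cut$ at most $8k_j/(\eps N)$. These numbers
are dominated by a geometric series with bounded sum.
\end{proof}

In this model the central limit theorem of \cite{bj} gives the variance of
a centralized algorithm, while the escape exponent has the order of that
of a single agent.

\subsection{Planar Ad Hoc Networks}

Divide the unit square into $L^2$ equal square cells. Suppose that each
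cell holds between $M$ and $2M$ agents, where $M\ge1$. By Chernoff's bound,
uniformly placed agents satisfy this with high probability, for a suitable
$M$, once $N/L^2$ exceeds a large multiple of $\log N$. Two agents are
linked if their distance is at most $3/L$. Links are active independently
with probability $1/(2M)$, so that each agent has a bounded mean number of
active links.

\begin{coro}\label{co:adhoc}
In the setting of Theorem \ref{th:both}i), this network satisfies
$\gamma\log\bE\tau\asymp N/L$.
\end{coro}

\begin{proof}
We have $N/L\asymp ML\asymp\sqrt{MN}$, and each link has weight
$\omega_e\asymp1/M$. Agents in the same cell, or in cells that share a
side, are linked.

Let $1\le|A|\le ML^2/4$, and let $U$ be the set of cells in which $A$
holds at least half of the agents. Then $|U|\le L^2/2$. An agent of $A$ in
a cell outside $U$ has at least $M/2$ links leaving $A$. If such agents
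make up half of $A$, then $\cut(A)\ge c|A|$. Otherwise $|U|\ge|A|/(4M)$.
By \eqref{eq:bl}, at least $\sqrt{|U|}$ pairs of adjacent cells then have
exactly one member in $U$, and each pair contributes at least $M^2/4$ links
to $\partial A$. So $\cut(A)\ge c\sqrt{M|A|}$. In both cases
$\cut(A)\ge c|A|/L$. Hence $\cI\ge cML$.

For the upper bound, list the cells so that the corner squares of sides
$1,2,\dots,L$ are filled in turn, each new cell sharing a side with an
earlier one. List the agents cell by cell. An initial segment of $k\ge M$
agents is connected. Its boundary links meet $O(\sqrt{k/M})$ cells, so its
$\cut$ is at most $C\sqrt{Mk}$. Use the segments of sizes
$k_0=\min(N,\lceil M/\eps^2\rceil)$ and
$k_{j+1}=\min(N,\lceil(1+\eps)k_j\rceil)$. By \eqref{eq:nested} they form
an invasion, and its cost is at most
$CM+C\sum_j\sqrt{Mk_j}\le C\sqrt{MN}$.
\end{proof}

The exponent thus has the order of the number of agents times the radio
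range. For uniformly placed agents with a range equal to a large constant
times $\sqrt{(\log N)/N}$, it has order $\sqrt{N\log N}$ with high
probability.

\end{document}
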